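# Bayes-Optimal Quadratic Message Passing for Gaussian Signals and Deterministic Measurement Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a Gaussian signal in $\mathbb R^N$ from $M$ quadratic measurements in Gaussian noise. The measurement matrices are deterministic and need not be isotropic. They must satisfy two norm bounds and have small fourth-order traces. These conditions allow $M$ proportional to $N$, with constant signal-to-noise ratio per measurement. We determine the mutual information up to $o(N)$. When a linear observation of the signal with any fixed positive precision is also available, we determine the error covariance of the Bayes estimator as the unique solution of a system of matrix equations. In that case a message passing algorithm approximates the posterior mean to any fixed accuracy in a bounded number of iterations. The lower bound on the error comes from showing that an idealized message passing recursion, started from the true signal, approximately preserves the conditional mean given the data.

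## I. Introduction

Let $A_1,\dots,A_M$ be known real symmetric $N\times N$ matrices. A signal $x$ is to be estimated from
$$
y_i=x^{\mathsf T}A_ix-\operatorname{Tr}A_i+w_i\quad(i\le M),\qquad u=Bx+B^{1/2}v, \tag{1}
$$
where $x,w,v$ are independent standard Gaussian vectors. The vector $u$ is a linear observation with precision matrix $B\succeq0$. It breaks the symmetry $x\mapsto-x$, and it is absent when $B=0$. The complex model takes this form after separating real and imaginary parts.

Quadratic measurements usually come with matrices that are fixed by the instrument:

- **Partially coherent imaging:** intensities are quadratic forms in the object, determined by the optics [2].
- **Pauli measurements:** the expectation of an observable in a pure state is a quadratic form with a highly structured matrix.

Recovery guarantees for Wirtinger flow [3] and its thresholded version [4] assume random matrices. Zhu [1] proposed *quadratic message passing* (QMP), which propagates full covariance matrices, and gave a heuristic state evolution (SE) that takes the matrices $A_i$ as input. Related algorithms and replica predictions for Gaussian matrices appear in [5], [6].

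The target of these algorithms is the minimum mean square error (MMSE) estimator, with its error covariance:
$$
\bar x=\mathbb E[x\mid y,u],\qquad \mathcal E=\mathbb E(x-\bar x)(x-\bar x)^{\mathsf T}. \tag{2}
$$
The approach of [1] raises a question. For one given family of matrices, can a covariance recursion compute $\mathcal E$, and can message passing attain it?

The rigorous MMSE formulas in [7], [8] average over random measurement matrices. Those for inhomogeneous spiked models [9] use order $N^2$ independent noise variables. Neither source of randomness exists in (1) when $M\asymp N$. Universality theorems such as [10], [11] describe message passing for less random matrices, but they concern algorithms rather than arbitrary estimators.

**Contributions:** Under the conditions of Section II-A, we prove the following.

(i) The mutual information in (1) is given by an explicit matrix variational formula, including when $B=0$.

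(ii) If $B\succeq\varepsilon I$ for a fixed $\varepsilon>0$, an SE with one $N\times N$ and one $M\times M$ covariance has a unique fixed point. This fixed point gives $\mathcal E$, and a variant of QMP attains it.

To our knowledge, these are the first exact Bayes-optimality results for dense deterministic quadratic measurements with $M\asymp N$. Unlike [1], we treat only Gaussian priors and Gaussian noise.

Several ideas have earlier sources. Bounding the MMSE between two initializations of SE goes back to sparse graphs, where the boundary of a tree neighborhood can be revealed [12]. We replace that argument by integration by parts. Its first iteration is the van Trees inequality [13], and it resembles the dual certificates of [14], although it applies to all estimators. Tree expansions of message passing are developed in [15], [16]. Our contraction bounds follow the method of [17], and the surviving diagrams are the melonic diagrams of tensor models [18]. The trace condition is in the spirit of intrinsic freeness [19] and of the four-cycle test for quasirandom graphs [20].

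**Organization:** Section II gives the algorithm and the theorems. Section III proves them. Section IV treats examples.

**Notations:** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator (or Euclidean), Frobenius and trace norms, and $\langle P,Q\rangle=\operatorname{Tr}P^{\mathsf T}Q$. For random vectors, $[p,q]=\mathbb E\,pq^{\mathsf T}$. Mutual information is denoted by $\mathcal I$.

## II. The Full-Covariance QMP Algorithm

### A. Measurement Matrices and Covariance Maps

Throughout we assume that, for some $\kappa\ge1$,
$$
\Big\|\sum_iA_i^2\Big\|\le\kappa,\qquad \big\|(\operatorname{Tr}A_iA_j)_{i,j}\big\|\le\kappa,\qquad \|B\|\le\kappa. \tag{3}
$$
These bounds keep the signal-to-noise ratio bounded. The small parameter is
$$
\chi=\frac1N\sum_{i,j,k,l}(\operatorname{Tr}A_iA_jA_kA_l)^2. \tag{4}
$$
Section IV gives explicit families with $M\asymp N$ and $\chi=O(1/N)$.

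Define two bilinear maps on vectors and two on matrices:
$$
\mathsf F(p,q)=(p^{\mathsf T}A_iq)_{i\le M},\qquad \mathsf H(\omega,p)=\sum_i\omega_iA_ip,
$$
$$
G(P,Q)=\big(\operatorname{Tr}A_iPA_jQ^{\mathsf T}\big)_{i,j\le M},\qquad \Phi(S,Q)=\sum_{i,j}S_{ij}A_iQA_j.
$$
They satisfy
$$
G(P,Q)=G(Q,P),\qquad \langle P,\Phi(S,Q)\rangle=\langle S,G(P,Q)\rangle. \tag{5}
$$
Both $G$ and $\Phi$ have the form $Z(\,\cdot\otimes\cdot\,)Z^{\mathsf T}$ with $\|Z\|^2\le\kappa$. Each is therefore completely positive in one argument when the other is positive semidefinite. For $0\preceq Q\preceq I$, put
$$
V(Q)=2G(I,I)-2G(Q,Q)=2G(I-Q,I+Q)\succeq0.
$$

### B. Scheduling of the Messages

**S1) Covariances.** Starting from $Q_0=0$ and writing $C_t=I-Q_t$, compute the SE
$$
S_t=(I+V(Q_t))^{-1},\qquad R_t=B+4\Phi(S_t,Q_t),\qquad C_{t+1}=(I+R_t)^{-1}. \tag{6}
$$

**S2) Backward passing.** Starting from $m_0=0$, and omitting terms with index $-1$, set
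$$
g_t=S_t\big\{y-\mathsf F(m_t,m_t)+\mathbb E\,\mathsf F(m_t,m_t)+4G(C_t,Q_{t-1})g_{t-1}\big\}. \tag{7}
$$

**S3) Forward passing.** Set
$$
m_{t+1}=C_{t+1}\big\{u+2\mathsf H(g_t,m_t)+4\Phi(S_t,Q_t)m_t-4\Phi(S_{t-1},C_t)m_{t-1}\big\}. \tag{8}
$$

The matrices and the expectation in (7) do not depend on the data. The expectation is a Gaussian moment of a polynomial whose degree is bounded in terms of $t$. All of them can thus be precomputed in polynomial time for fixed $t$. Each iteration then costs $O(MN^2+M^2)$ operations. For $M\asymp N$ this is $O(N^3)$, as in [1].

### C. Guarantees

All constants below are independent of $N$ and $M$.

**Theorem 1 (unique fixed point).** *Assume (3) and $B\succeq\varepsilon I$ with $\varepsilon>0$. Then (6) has exactly one fixed point $Q_*$ with $0\preceq Q_*\preceq I$. For $t\ge1$,*
$$
\|Q_t-Q_*\|_F^2\le KN/t,\qquad K=K(\kappa,\varepsilon).
$$

**Theorem 2 (Bayes optimality).** *Under the same assumptions, for every $t\ge1$,*
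$$
\frac1N\mathbb E\|m_t-\bar x\|^2+\frac1N\big\|\mathcal E-(I-Q_*)\big\|_*\le \frac K{\sqrt t}+K_t\chi^{1/4},
$$
*where $K=K(\kappa,\varepsilon)$ and $K_t=K_t(\kappa)$.*

**Theorem 3 (mutual information).** *Assume (3), with $B=0$ allowed. For $0\preceq Q\prec I$, let*
$$
\mathcal P(Q)=\tfrac12\big\{\log\det(I+V(Q))-\log\det(I-Q)-\operatorname{Tr}Q+\langle B,I-Q\rangle\big\}.
$$
*For each $\eta>0$ there is $\chi_0=\chi_0(\kappa,\eta)>0$ such that $\chi\le\chi_0$ implies*
$$
\big|\mathcal I(x;y,u)-\min_Q\mathcal P(Q)\big|\le\eta N.
$$

## III. State Evolution and Bayes Optimality

Steps 1–3 develop rules for computing with messages. Steps 4–6 apply them to one recursion with two starting points, zero and the true signal. Step 7 shows that the two runs meet, and Steps 8–9 finish the proofs.

In Steps 1–6, implicit constants depend only on $\kappa$ and the number of iterations. A tensor or random vector is *negligible* if its Frobenius or $L^2$ norm is $O(\chi^{1/4}\sqrt N)$. We write $\approx$ for equality up to a negligible term.

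### Step 1) Contractions and cycles

Call the indices of a tensor its *legs*. Each leg has type $N$ or $M$, according to its dimension. Let $\|X\|_\circ$ be the largest operator norm of $X$ over all divisions of its legs into nonempty sets of inputs and outputs. By (3), the tensor $A=((A_i)_{ab})$ has $\|A\|_\circ^2\le\kappa$.

Let $X\star X'$ be a contraction along at least one pair of legs. Then:

(a) If $X'$ retains a free leg, $\|X\star X'\|_F\le\|X\|_F\|X'\|_\circ$.

(b) If both tensors retain free legs, $\|X\star X'\|_\circ\le\|X\|_\circ\|X'\|_\circ$.

For (a), regard $X'$ as an operator from its contracted legs to its free legs. For (b), every division of the free legs puts an input on one tensor and an output on the other. Direct all contracted legs from the former to the latter. The result is a product of two flattenings, each tensored with an identity.

In particular, the Frobenius norm of $G$ or $\Phi$ is at most $\kappa$ times the Frobenius norm of either argument times the operator norm of the other.

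A *diagram* has a copy of $A$ at every vertex, and a square matrix of norm $O(1)$ on every edge and free leg. We identify it with the tensor obtained by contraction.

**Lemma 1.** *A cycle of at least three vertices, with all its remaining legs free, is negligible. It remains negligible when $O(1)$ further vertices are attached one at a time, each along one or two legs.*

*Proof.* The squared Frobenius norm of the cycle is the trace of a product of operators. An edge with matrix $U$ contributes $U\otimes U$. A vertex contributes two copies of $A$ contracted along its free leg. This operator is one of
$$
\mathcal T=\sum_iA_i\otimes A_i,\qquad \Psi:S\mapsto\sum_{i,j}S_{ij}A_iA_j,\qquad \Psi^{\mathsf T}.
$$
Their operator norms are at most $\kappa$ by (b). Their Schatten norms satisfy
$$
\|\mathcal T\|_2^2=\sum_{i,j}(\operatorname{Tr}A_iA_j)^2\le\kappa^2N,\qquad
\|\Psi\|_2^2=\operatorname{Tr}\Big(\sum_iA_i^2\Big)^2\le\kappa^2N,
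$$
and $\|\mathcal T\|_4^4=\|\Psi\|_4^4=\chi N$. Hence each has $\|\cdot\|_3^3\le\|\cdot\|_2\|\cdot\|_4^2\le\kappa\sqrt\chi\,N$.

Apply Hölder's inequality, with the Schatten 3-norm at three vertices and the operator norm elsewhere. This proves the first claim. The second follows from (a). ∎

In particular, a connected diagram with exactly one cycle is negligible if that cycle has at least three vertices. The proof also shows that $\chi\le\kappa^4$.

### Step 2) Wick polynomials

We use the standard Wick calculus [21, Ch. 3]. The Wick product $\diamond$ on polynomials in $(x,w,v)$ is commutative and associative, and derivatives obey the Leibniz rule for it. For any coordinate $\gamma$ of $(x,w,v)$,
$$
\gamma\diamond f=\gamma f-\partial_\gamma f,
$$
and this operator is the adjoint of $\partial_\gamma$.

Let $X$ have an output leg and $d$ other legs, called *leaves*, each labelled $x$, $w$ or $v$. Write ${:}X{:}$ for its contraction with the Wick product of the labels. We need two facts.

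- We have $\mathbb E\|{:}X{:}\|^2\le d!\,\|X\|_F^2$. Conversely, a centered polynomial vector $p$ of bounded degree is a sum of $O(1)$ such terms with $\|X\|_F=O(\|p\|_{L^2})$.
- The ordinary product of ${:}X{:}$ and ${:}X'{:}$ is a sum over partial pairings of leaves of $X$ with equally labelled leaves of $X'$. Each term is the Wick polynomial of the contracted tensor. The empty pairing gives the Wick product, and the complete pairings give the expectation.

Call a vector *tame* if it is a sum of $O(1)$ terms ${:}X{:}$ with $1\le d=O(1)$ and $\|X\|_\circ=O(1)$. For $T\in\{\mathsf F,\mathsf H\}$, let $T^\diamond$ denote $T$ with products replaced by Wick products. For example, $y=\mathsf F^\diamond(x,x)+w$ is tame.

**Lemma 2.** *If $p,q$ are tame, then $\|[p,q]\|=O(1)$, and both $T^\diamond(p,q)$ and $T(p,q)-\mathbb ET(p,q)$ are tame. If one argument is tame and the other is a negligible centered polynomial of bounded degree, then $T(p,q)$ and $T^\diamond(p,q)$ are negligible.*

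*Proof.* The covariance bound is (b). In a product, the empty pairing gives $(X\star A)\star X'$, and every other pairing gives $(X\star X')\star A$. At each contraction the right factor retains a free leg, so (a) proves the last claim. Unless the pairing is complete, the left factor also retains a free leg, so (b) proves tameness. ∎

### Step 3) Trees

A *tree vector* is built from $x,w,v$ by $O(1)$ operations of the following kinds: addition, multiplication by a deterministic square matrix of norm $O(1)$, $\mathsf F^\diamond$, and $\mathsf H^\diamond$. It is tame, and it is a sum of terms ${:}X{:}$ in which $X$ is a binary tree diagram. We draw the output at the top.

A *branch* is an edge or leg together with everything below it. A single leaf and the whole tree are both branches. A pairing between two trees is a *mirror pairing* if it is induced by an isomorphism between a branch of each. Such an isomorphism preserves types, since the two legs below a vertex determine the type of the third.

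**Lemma 3.** *Join two trees by a nonempty pairing, leaving their outputs free. Unless it is a mirror pairing, the resulting diagram is negligible.*

*Proof.* We use induction on the number of pairs. A single pair is a mirror pairing. Otherwise, choose a lowest vertex of the first tree with at least two paired leaves below it. It has exactly two. The path between them and the path between their partners form a cycle without chords.

If the cycle has two vertices, these contract to a square matrix of norm $O(1)$ by (b). We obtain two smaller trees with one fewer pair. If their pairing is a mirror pairing, so is the original one. The induction hypothesis therefore applies.

If the cycle has at least three vertices, attach the remaining vertices in this order:

1. The rest of the second tree, moving outward from the cycle. Each vertex is attached along one leg.
2. The remaining vertices of the first tree that have paired leaves below them, from the bottom up. Each is attached along one or both lower legs, while its upper leg is still free.
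3. The other vertices of the first tree, from the top down. Each is attached along its upper leg.

Lemma 1 shows that the diagram is negligible. ∎

**Lemma 4.** *Tree vectors satisfy*
$$
[\mathsf F^\diamond(p,p),\mathsf F^\diamond(q,q)]\approx2G([p,q],[p,q]),\qquad
[\mathsf H^\diamond(\omega,p),\mathsf H^\diamond(\omega',q)]\approx\Phi([\omega,\omega'],[p,q]). \tag{9}
$$
*Suppose further that $p=\ell+U\mathsf H^\diamond(\omega',p')$ with $\ell$ linear in $(x,v)$, and that $\omega=Ww+\sum_jW_j\mathsf F^\diamond(q_j,q_j)$. Then*
$$
\mathsf F(p,p)-\mathbb E\mathsf F(p,p)\approx\mathsf F^\diamond(p,p)+2G(U,[p,p'])\omega', \tag{10}
$$
$$
\mathsf H(\omega,p)\approx\mathsf H^\diamond(\omega,p)+\Phi([\omega,\omega'],U)p'+2\sum_j\Phi(W_j,[p,q_j])q_j. \tag{11}
$$

*Proof.* By Lemma 3, the covariance of two trees is, up to a negligible matrix, the sum over pairings induced by isomorphisms of the whole trees. Such an isomorphism matches the branches below the two top vertices. There are two ways to match them for $\mathsf F$ and one for $\mathsf H$. Together with the Frobenius bounds for $G$ and $\Phi$, this gives (9).

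Now expand an ordinary product of two trees. By Lemma 3 and (a), only the empty pairing and mirror pairings matter. In a mirror pairing, contract the matched branches to a bounded matrix. The resulting diagram, including the product vertex, has exactly one cycle. Its length is $1+d_1+d_2$, where $d_j$ counts the vertices above the matched branch in tree $j$.

If $d_1+d_2\ge2$, the term is negligible. If $d_1+d_2=0$, the pairing is complete. Such terms are removed by the centering in (10), and types exclude them in (11).

If $d_1+d_2=1$, one whole tree is matched with a branch of the same type just below the top vertex of the other. Summing over these isomorphisms gives their covariance, up to a negligible matrix. These are the displayed correction terms. Finally, a negligible matrix times a tame vector is negligible, because tame vectors have bounded covariance. ∎

### Step 4) One recursion with two starting points

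Along with (6), define the tree vectors
$$
\omega_t=S_t\{w+\mathsf F^\diamond(x,x)-\mathsf F^\diamond(\xi_t,\xi_t)\},\qquad
\xi_{t+1}=C_{t+1}\{R_tx+B^{1/2}v+2\mathsf H^\diamond(\omega_t,\xi_t)\}. \tag{12}
$$
The *lower run*, marked $-$, starts from $(\xi_0,Q_0)=(0,0)$. The *upper run*, marked $+$, starts from $(\xi_0,Q_0)=(x,I)$. In both runs,
$$
[\xi_t,x]=Q_t,\qquad [\xi_t,\xi_t]\approx Q_t,\qquad [\omega_t,\omega_t]\approx S_t. \tag{13}
$$
The first identity holds because Wick products of centered vectors are orthogonal to linear functions. The other two follow by induction from (9):
$$
[\omega_t,\omega_t]\approx S_t(I+V(Q_t))S_t=S_t,\qquad
[\xi_{t+1},\xi_{t+1}]\approx C_{t+1}(R_t^2+R_t)C_{t+1}=Q_{t+1}.
$$

In the lower run we also have, for $t\ge1$,
$$
[\xi_t,\xi_{t-1}]\approx Q_{t-1},\qquad [\omega_t,\omega_{t-1}]\approx S_{t-1}. \tag{14}
$$
The first relation is trivial at $t=1$. If it holds at time $t$, then (9) gives
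$$
[\omega_t,\omega_{t-1}]\approx S_t(I+V(Q_t))S_{t-1}=S_{t-1},\qquad
[\xi_{t+1},\xi_t]\approx C_{t+1}(R_t+I)R_{t-1}C_t=Q_t.
$$

### Step 5) The algorithm follows the lower run

Substituting (13) and (14) into (10) and (11) gives, for the lower run,
$$
\mathsf F(\xi_t,\xi_t)-\mathbb E\mathsf F(\xi_t,\xi_t)\approx\mathsf F^\diamond(\xi_t,\xi_t)+4G(C_t,Q_{t-1})\omega_{t-1},
$$
$$
2\mathsf H(\omega_t,\xi_t)\approx2\mathsf H^\diamond(\omega_t,\xi_t)+4\Phi(S_{t-1},C_t)\xi_{t-1}+4\Phi(S_t,Q_t)(x-\xi_t).
$$
Thus $(\xi_t^-,\omega_t^-)$ satisfies (7) and (8) up to negligible errors.

Under $(x,v)\mapsto(-x,-v)$, the vector $m_t$ is odd and $g_t$ is even. Hence $\mathbb E\mathsf H(g_t,m_t)=0$, and Lemma 2 shows inductively that $m_t$ and $g_t$ are tame. The same lemma propagates negligible errors through
$$
T(p,q)-T(p',q')=T(p-p',q)+T(p',q-q').
$$
By induction,
$$
m_t\approx\xi_t^-,\qquad g_t\approx\omega_t^-. \tag{15}
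$$

### Step 6) The upper run preserves the posterior mean

We now prove the relation that controls all estimators:
$$
\mathbb E[\xi_t^+\mid y,u]\approx\bar x. \tag{16}
$$

For $a\le N$, the vector field
$$
\partial_{x_a}-2\sum_i(A_ix)_a\,\partial_{w_i}-\sum_c(B^{1/2})_{ca}\,\partial_{v_c}
$$
annihilates both $y$ and $u$. Put $\sigma=x-B^{1/2}v-2\mathsf H^\diamond(w,x)$. Given polynomial vectors $\Lambda=(\Lambda_a)_{a\le N}$, apply the adjoint of the $a$th field to $\Lambda_a$ and sum over $a$. Using $x_bf=x_b\diamond f+\partial_{x_b}f$, the result is
$$
\delta\Lambda=\sum_a\sigma_a\diamond\Lambda_a-2\sum_{i,a,b}(A_i)_{ab}\,w_i\diamond\partial_{x_b}\Lambda_a.
$$
Integration by parts against smooth compactly supported functions of $(y,u)$ gives the exact identity
$$
\mathbb E[\delta\Lambda\mid y,u]=0. \tag{17}
$$

A *marked tree* is a tree in which one leaf of type $N$ carries the basis vector $e_a$ instead of a Gaussian label. As $a$ varies, it defines a family $\Lambda$. Call a tree vector $p$ *null with coefficient $U$* if $p\approx\delta\Lambda$, where $\Lambda$ is a sum of $O(1)$ marked trees and those without vertices sum to $\Lambda_a=Ue_a$.

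Null vectors can be added and multiplied by bounded square matrices, and their coefficients transform in the same way. The vector $\sigma$ is null with coefficient $I$.

**Lemma 5.** *Let $p$ be null with coefficient $U$, and let $q$ be a tree vector. If their types differ, their product under $\mathsf H^\diamond$ is null with coefficient zero. If both have type $N$, then*
$$
\mathsf F^\diamond(p,q)-2G(U,[q,x])\,w
$$
*is null with coefficient zero.*

*Proof.* Write $p\approx\delta\Lambda$ and set $\Lambda'_a=T^\diamond(\Lambda_a,q)$, ordering the arguments according to their types. Every tree of $\Lambda'$ has a vertex. The Leibniz rule gives
$$
\delta\Lambda'=T^\diamond(\delta\Lambda,q)-2\sum_{i,a,b}(A_i)_{ab}\,w_i\diamond T^\diamond(\Lambda_a,\partial_{x_b}q).
$$
By Lemma 2, the first term is $\approx T^\diamond(p,q)$.

In each diagram of the second term, a new vertex joins the marked leaf of $\Lambda$ to an $x$-leaf of $q$. This creates exactly one cycle, passing through the new vertex and the top vertex. By Lemma 1, the diagram is negligible unless neither of the two trees has a vertex.

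In that remaining case both trees have type $N$, so $T=\mathsf F$. The relevant parts of $\Lambda_a$ and $q$ are $Ue_a$ and $[q,x]\,x$. They contribute $-2G(U,[q,x])w$. ∎

We claim that, in the upper run, $x-\xi_t$ is null with coefficient $C_t$. At $t=0$ both vanish. Suppose the claim holds at time $t$. By (12) and the definition of $V$,
$$
\omega_t-w=S_t\big\{\mathsf F^\diamond(x-\xi_t,x+\xi_t)-2G(C_t,I+Q_t)w\big\}.
$$
Since $[x+\xi_t,x]=I+Q_t$, Lemma 5 shows that this vector is null. Also,
$$
x-\xi_{t+1}=C_{t+1}\big\{\sigma+2\mathsf H^\diamond(w-\omega_t,x)+2\mathsf H^\diamond(\omega_t,x-\xi_t)\big\}.
$$
By Lemma 5 again, this is null with coefficient $C_{t+1}$. The claim follows, and (17) gives (16).

### Step 7) The two runs meet: proof of Theorem 1

In this step, constants depend only on $\kappa$ and $\varepsilon$. The map (6) is monotone. Hence $Q_t^-$ increases, $Q_t^+$ decreases, and every fixed point lies between them. Since $\varepsilon I\preceq R_t^\pm\preceq5\kappa I$, the spectra of $Q_t^\pm$ stay in a fixed compact subinterval of $(0,1)$ for $t\ge1$.

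Fix $t\ge1$. Write $Q,C,S,R$ for the lower run at time $t$, and use primes for the upper run. Put
$$
D=Q'-Q,\qquad Y=DC^{-1}D,\qquad \Delta=I+R-C^{-1},\qquad \Delta'=C'^{-1}-I-R'.
$$
The matrices $\Delta=R_t^--R_{t-1}^-$ and $\Delta'=R_{t-1}^+-R_t^+$ are positive semidefinite. We have
$$
C^{-1}DC'^{-1}=C'^{-1}-C^{-1}=4\Phi(S,D)+4\Phi(S'-S,Q')+\Delta+\Delta'.
$$
Set $\Gamma(P)=4G(P,Q')$. Taking the inner product with $D$ and using (5),
$$
\langle C'^{-1},Y\rangle=4\langle D,\Phi(S,D)\rangle+\langle S'-S,\Gamma(D)\rangle+\langle D,\Delta+\Delta'\rangle. \tag{18}
$$

*The middle term.* Let $W=S'^{-1}+\Gamma(D)$. From
$$
V(Q)-V(Q')=2G(D,Q+Q')\preceq\Gamma(D),\qquad \Gamma(C')\preceq V(Q'),
$$
we get $W\succeq S^{-1}$ and $W\succeq\Gamma(C)$. Apply the completely positive map $\Gamma$ to the blocks of $\begin{pmatrix}C&D\\D&Y\end{pmatrix}\succeq0$. Taking a Schur complement gives $\Gamma(D)W^{-1}\Gamma(D)\preceq\Gamma(Y)$. Therefore
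$$
\begin{aligned}
\langle S'-S,\Gamma(D)\rangle&\le\langle S'-W^{-1},\Gamma(D)\rangle=\operatorname{Tr}S'\Gamma(D)W^{-1}\Gamma(D)\\
&\le\langle S',\Gamma(Y)\rangle=\langle R'-B,Y\rangle.
\end{aligned}
$$
Since $C'^{-1}\succeq I+R'$, equation (18) yields
$$
\langle I+B,Y\rangle\le4\langle D,\Phi(S,D)\rangle+\langle D,\Delta+\Delta'\rangle. \tag{19}
$$

*The first term.* Let $J=Q^{-1/2}(Q^{1/2}RQ^{1/2})^{1/2}Q^{-1/2}$, so that $JQJ=R\succeq4\Phi(S,Q)$. On symmetric matrices, the positive map
$$
P\mapsto4J^{-1}\Phi(S,P)J^{-1}
$$
sends the order interval $[-Q,Q]$ into itself. Its spectral radius is therefore at most one. It is self-adjoint for the inner product $\operatorname{Tr}JPJP'$, so
$$
4\langle D,\Phi(S,D)\rangle\le\operatorname{Tr}JDJD\le\operatorname{Tr}J^2D^2.
$$
Replacing $R$ by $R-\Delta=QC^{-1}$ in the definition of $J$ gives $C^{-1/2}$. The square root is Lipschitz in Frobenius norm on matrices bounded below, so $\|J^2-C^{-1}\|_F=O(\|\Delta\|_F)$. Hence
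$$
4\langle D,\Phi(S,D)\rangle\le\operatorname{Tr}Y+O(\|\Delta\|_F\|D\|_F).
$$

*Conclusion.* Insert this in (19) and use $\langle B,Y\rangle\ge\varepsilon\|D\|_F^2$. We obtain
$$
\|D\|_F=O(\|\Delta\|_F+\|\Delta'\|_F).
$$
Now $\|\Delta\|_F^2\le5\kappa\operatorname{Tr}\Delta$, and the traces telescope in $t$. The same holds for $\Delta'$. Thus $\sum_{t\ge1}\|Q_t^+-Q_t^-\|_F^2\le KN$. The summands decrease, so
$$
\|Q_t^+-Q_t^-\|_F^2\le KN/t. \tag{20}
$$
The common limit is the unique fixed point, and Theorem 1 follows. ∎

### Step 8) Proof of Theorem 2

By (16), Jensen's inequality and (13),
$$
\mathbb E\|\bar x\|^2\le\operatorname{Tr}Q_t^++K_t\chi^{1/4}N.
$$
Equivalently, $\operatorname{Tr}\mathcal E\ge\operatorname{Tr}C_t^+-K_t\chi^{1/4}N$. By (13) and (15),
$$
\big\|[x-m_t,x-m_t]-C_t^-\big\|_*\le K_t\chi^{1/4}N.
$$
Since $m_t$ is a function of the data,
$$
[x-m_t,x-m_t]=\mathcal E+[\bar x-m_t,\bar x-m_t]. \tag{21}
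$$
Taking traces gives
$$
\mathbb E\|\bar x-m_t\|^2\le\operatorname{Tr}(Q_t^+-Q_t^-)+2K_t\chi^{1/4}N.
$$
The left side is also the trace norm of the last matrix in (21). Finally, (20) gives
$$
\|C_t^--(I-Q_*)\|_*\le\operatorname{Tr}(Q_t^+-Q_t^-)\le N\sqrt{K/t}.
$$
These estimates prove the theorem after enlarging the constants. ∎

### Step 9) Proof of Theorem 3

The potential $\mathcal P$ attains its minimum, because it diverges as an eigenvalue of $Q$ approaches one. With $R$ computed from $Q$ as in (6),
$$
2\nabla\mathcal P(Q)=(I-Q)^{-1}-I-R.
$$
At a minimizer this gradient is positive semidefinite. If $B\succ0$, that forces $Q\succ0$. The gradient then vanishes, and $Q=Q_*$.

Replace $B$ by $B+sI$. Let $i(s)$ be the mutual information and $\pi(s)$ the minimum of the potential. The I-MMSE identity [22] and the envelope theorem give, for $s>0$,
$$
i'(s)=\tfrac12\operatorname{Tr}\mathcal E(s),\qquad \pi'(s)=\tfrac12\operatorname{Tr}(I-Q_*(s)).
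$$
Both derivatives lie in $[0,N/2]$.

For large $L$, put $\hat Q=I-(I+B+LI)^{-1}$ and $h=\frac12\log\det(I+B+LI)$. At $s=L$ we have $\mathcal I(x;u)=h$. The error covariance in estimating $\mathsf F^\diamond(x,x)$ from $u$ alone is $V(\hat Q)$. Hence
$$
0\le i(L)-h\le\tfrac12\operatorname{Tr}V(\hat Q)=\langle I-\hat Q,\Phi(I,I+\hat Q)\rangle\le2\kappa N/L.
$$
The same bounds hold for $\pi(L)-h$. Indeed, the first term of $\mathcal P$ lies between $0$ and $\frac12\operatorname{Tr}V(Q)$, while the remaining terms have minimum $h$ at $\hat Q$. It follows that
$$
|i(0)-\pi(0)|\le\frac{\varepsilon N}2+\frac{2\kappa N}L+\int_\varepsilon^L|i'(s)-\pi'(s)|\,ds.
$$
Choose $\varepsilon$ small and $L$ large. Apply Theorem 2 on $[\varepsilon,L]$, with $\kappa+L$ in place of $\kappa$. Choosing $t$ large and then $\chi_0$ small completes the proof. ∎

## IV. Validation and Discussion

### A. Isotropic Matrices

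**Corollary 1.** *Suppose that $M/N\to\alpha>0$, $\chi\to0$, $B=bI$, and that for some $\rho>0$,*
$$
\big\|(\operatorname{Tr}A_iA_j)_{i,j}-\tfrac\rho2I\big\|\to0,\qquad \Big\|\sum_iA_i^2-\tfrac{\alpha\rho}2I\Big\|\to0. \tag{22}
$$
*Then*
$$
\frac{\mathcal I(x;y,u)}N\to\min_{0\le q<1}\frac12\big\{\alpha\log(1+\rho(1-q^2))-\log(1-q)-q+b(1-q)\big\}.
$$
*If $b>0$, the MMSE per coordinate tends to $1-q_*$, where $q_*$ is the unique solution in $(0,1)$ of*
$$
\frac q{1-q}=b+\frac{2\alpha\rho q}{1+\rho(1-q^2)}. \tag{23}
$$
*The algorithm attains this error as $N\to\infty$ and then $t\to\infty$.*

*Proof.* Let $b>0$. For fixed $t$, the matrices $Q_t^\pm$ differ by $o(1)$ in operator norm from multiples of $I$ given by the scalar iteration of (23). By (20), the two scalar runs have a common limit $q_*$. Hence $\|Q_*-q_*I\|\to0$, and Theorems 2 and 3 apply. Both sides of the information formula are $\frac12$-Lipschitz in $b$, which covers $b=0$. ∎

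At $b=0$, the minimizer is positive exactly when $2\alpha\rho>1+\rho$. As $\rho\to\infty$, it tends to $\min\{1,(2\alpha-1)_+\}$.

**Gaussian matrices.** Take $A_i=\sqrt\rho\,(Z_i+Z_i^{\mathsf T})/(2N)$ with independent standard Gaussian matrices $Z_i$, and $M\asymp N$. Standard concentration gives (22). A term of (4) in which some index occurs exactly once has expectation $O(N^{-4})$, by conditioning on the other matrices. The other $O(M^2)$ terms have expectation $O(N^{-2})$. Thus $\mathbb E\chi=O(1/N)$, and the results apply to a typical realization.

**Explicit Pauli matrices.** Let $N=2^{n+1}$, and identify the field $\mathbb F_{2^n}$ with $\mathbb F_2^n$. Define $P_{a,c}\,e_z=(-1)^{c\cdot z}e_{z+a}$. Fix a set $\mathcal C$ of $k$ field elements, and take the $M=kN/2$ matrices
$$
\sqrt{\frac\rho{2N}}\begin{pmatrix}0&P_{a,a^3+c}\\P_{a,a^3+c}^{\mathsf T}&0\end{pmatrix},\qquad a\in\mathbb F_{2^n},\ c\in\mathcal C.
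$$
They satisfy (22) exactly, with $\alpha=k/2$. A fourth-order trace has absolute value at most $\rho^2/(4N)$, and it vanishes unless the four labels $(a_j,a_j^3+c_j)$ sum to zero.

To count such quadruples, fix $c_1,\dots,c_4$ and put $d=a_1+a_2=a_3+a_4$. There are at most $4^n$ solutions with $d=0$. For $d\ne0$, the element $a_3$ satisfies a nontrivial quadratic equation once $a_1,a_2$ are fixed. The total is at most $3k^44^n$, so
$$
\chi\le\frac{3k^4\rho^4}{64N}.
$$
For fixed $k$, these explicit matrices therefore have the same limiting mutual information as Gaussian matrices, and for $b>0$ the same limiting MMSE. The choice $k=8$ gives the ratio $M=4N$ used in [1].

### B. Anisotropic Matrices

Correlated Gaussian signals and colored Gaussian noise reduce to (1) through a substitution $A_i\mapsto\sum_jW_{ij}U^{\mathsf T}A_jU$. This multiplies $\chi$ by at most $\|W\|^8\|U\|^{16}$. The theorems thus cover all such transformations of the examples above with bounded $U$ and $W$.

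The formula also gives an entropic central limit theorem in dimension $M\asymp N$. Let $\Sigma=I+2G(I,I)$ be the covariance of $y$, and put
$$
\lambda=\max_{Q\succeq0,\ \|Q\|_F=1}4\langle Q,\Phi(\Sigma^{-1},Q)\rangle.
$$

**Corollary 2.** *If (3) holds with fixed $\kappa$, $\lambda<1$ and $\chi\to0$, then the relative entropy of $y$ with respect to $\mathsf N(0,\Sigma)$ is $o(N)$.*

*Proof.* With $B=0$, this relative entropy equals $\mathcal P(0)-\mathcal I(x;y)$. By Theorem 3, it suffices to show that $0$ minimizes $\mathcal P$.

For $B=bI$, the derivation of (19) applies to $Q=0$ and $Q'=Q_*$, with $\Delta=B$ and $\Delta'=0$. It gives $(1-\lambda)\|Q_*\|_F^2\le bN$. At fixed $N$, the minimizer therefore tends to zero as $b\downarrow0$, and continuity finishes the proof. ∎

The constant $1$ is sharp. In the isotropic case $\lambda\to2\alpha\rho/(1+\rho)$, and Corollary 1 gives relative entropy of order $N$ when this limit exceeds one.

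### C. The Trace Condition Cannot Be Dropped

Take $M=N$ and $A_i=\sqrt{\rho/2}\,e_ie_i^{\mathsf T}$ with $\rho>1$. Conditions (3) and (22) hold, but $\chi=\rho^4/16$. These measurements reveal none of the signs of $x$, so the MMSE per coordinate tends to one as $b\downarrow0$. Equation (23) would give a limit strictly below one.

## V. Conclusion

For a Gaussian signal in Gaussian noise, two norm bounds and one trace condition suffice to determine the mutual information of a deterministic quadratic system. With any fixed positive precision of linear side information, they also determine the Bayes error covariance, and full-covariance message passing attains it in polynomial time. Non-Gaussian priors, nonlinear output channels, and an optimal algorithm without side information are not covered by these results.
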